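\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist,cite,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}[1]{\lfloor #1\rfloor_{\eps}}

\title{Universal Approximation by Min-Max-Plus Networks via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luo and Fan that a Lipschitz function on a bounded subset of $\R^d$ is a uniform limit of Linear-Min-Max networks sharing one linear layer. We take one min-plus node for every point of the domain and round its weights down to multiples of $\eps$. Only finitely many distinct nodes remain, and the error is less than $\eps$. The proof selects no sample points and makes no comparison between a point and a nearby sample. The same formula approximates continuous functions on compact sets directly.
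\end{abstract}

\section{Introduction}

\subsection{Motivation}
Luo and Fan \cite{LF} introduced Min-Max-Plus neural networks, whose nonlinear layers use only additions, minima and maxima. Their main theorem \cite[Theorem~4.2]{LF} says that, for a Lipschitz function $f$ on a bounded region of $\R^d$, one can fix the linear input layer and then approximate $f$ uniformly, to any accuracy, by changing only the min-plus and max-plus layers behind it. Higher accuracy therefore costs no further multiplications.

If infinitely many min-plus nodes were allowed, a classical formula would represent $f$ exactly. The task is thus to pass from infinitely many nodes to finitely many. The usual method is to sample the domain and estimate the error between the samples. Our observation is that limiting the precision of the weights already makes the network finite, and that the error of this operation is known in advance.

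\subsection{Related work}

\subsubsection{Exact max-min representations of Lipschitz functions}
A function $f$ with Lipschitz constant $K$ on $X$ is the upper envelope of the cones
\[
\vx\mapsto f(\vy)-K\Vert \vx-\vy\Vert,\qquad \vy\in X.
\]
This goes back to McShane \cite{McShane}. Writing each cone as a minimum of affine functions gives a max-min representation of $f$. Representations of this kind were obtained by Rubinov and Singer \cite{RS} for monotone additively homogeneous functions, and by Akian \emph{et al.} \cite[Theorem~3.4 and Corollary~3.5]{AGH} for general weak Minkowski norms. For the maximum norm, the cones are pyramids, and each is computed by one min-plus node \cite{LF}. We take the pyramids and the linear layer that produces them from these works.

\subsubsection{Approximation by finitely many nodes}
Luo and Fan place pyramids at the points of a grid. They show that the maximum of these pyramids interpolates $f$ on the grid and is Lipschitz, and then apply the triangle inequality at a nearest grid point. For continuous functions they invoke the density of Lipschitz functions. Enaieh and Fercoq \cite[Theorem~3.1]{EF} give a detailed proof in which each hidden node again interpolates $f$ at a selected point. Fotopoulos and Maragos \cite{FM} explain the theorem as a discretization, at finitely many centers, of the representation theorem of mathematical morphology. For related Lipschitz architectures, Anil \emph{et al.} \cite{ALG} use a lattice form of the Stone--Weierstrass theorem, proved with two finite subcovers.

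The closest work, and the shortest earlier argument known to us, is \cite[Proposition~4.4]{AGH}, which predates \cite{LF} and is not phrased in terms of networks. Up to a change of sign, it keeps the cones centered on a finite $\delta$-net and shows that their maximum lies between $f-2K\delta$ and $f$. We compare it with our proof in Remark~\ref{R:compare}.

Discretizing values in place of arguments is an old idea, familiar from Lebesgue's approximation of a bounded function $f$ by the simple function $\eps\lfloor f/\eps\rfloor$. Here it is applied to the weights of a max-min representation. We do not know of an earlier proof of the theorem along these lines.

\subsection{Our contributions}
\begin{enumerate}[(i)]
\item We prove the theorem of Luo and Fan by rounding, with their linear layer and on an arbitrary bounded set (Theorem~\ref{T:main}). The approximating network is given by one formula involving no choices. Its min-plus weights lie in $\eps\Z$ and its max-plus weights are zero.
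\item We show that the same formula approximates continuous functions, with no appeal to a density theorem (Corollary~\ref{C:continuous}).
\item We check that the simplification retains the quantitative features of the original construction: $d+1$ linear functions suffice, and the network of Theorem~\ref{T:main} has $O(\eps^{-d})$ nodes.
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{S:arch} defines the networks. Section~\ref{S:approx} proves the theorem in its first subsection and then discusses consequences and network size. None of the proofs relies on a cited result.

\section{Tropical Layers and Network Architecture}\label{S:arch}
In this section, we recall the definitions we need from \cite{LF}.

\begin{definition}
Let $A=(a_{ij})$ and $B=(b_{ij})$ be $m\times n$ matrices with entries in $\R\cup\{\infty\}$ and $\R\cup\{-\infty\}$ respectively, each having a finite entry in every row. The \emph{min-plus layer} with matrix $A$ and the \emph{max-plus layer} with matrix $B$ are the maps $\alpha,\beta:\R^n\to\R^m$ given by
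\[
\alpha(\vu)_i=\min_{j}\,(a_{ij}+u_j),\qquad \beta(\vu)_i=\max_{j}\,(b_{ij}+u_j).
\]
\end{definition}

\begin{definition}
Let $\lambda=(f_1,\dots,f_n):\R^d\to\R^n$ be linear. A \emph{Type~II network} with linear layer $\lambda$ is a composition
\[
\beta_r\circ\alpha_r\circ\cdots\circ\beta_1\circ\alpha_1\circ\lambda:\R^d\to\R
\]
with min-plus layers $\alpha_k$ and max-plus layers $\beta_k$. It is a \emph{Linear-Min-Max (LMM) network} if $r=1$. We write $S_\lambda$ and $S'_\lambda$ for the sets of functions computed by Type~II networks and by LMM networks with linear layer $\lambda$.
\end{definition}

Thus $S'_\lambda\subseteq S_\lambda$, and $S'_\lambda$ consists of the functions
\begin{equation}\label{E:LMM}
\vx\mapsto\max_{1\le i\le m}\Bigl(b_i+\min_{1\le j\le n}\bigl(a_{ij}+f_j(\vx)\bigr)\Bigr).
\end{equation}

\begin{remark}
In fact $S'_\lambda=S_\lambda$ \cite[Theorem~4.1]{LF}. We do not need this, but recall the standard reason. The set $S'_\lambda$ contains each $f_j$ and is closed under adding constants and taking maxima. It is closed under minima because $\min(\max_i g_i,\max_k g'_k)=\max_{i,k}\min(g_i,g'_k)$, and the minimum of two functions of the form $\min_j(a_j+f_j)$ again has that form. By induction on the layers, every node of a Type~II network computes an element of $S'_\lambda$.
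\end{remark}

\section{Universal Approximation}\label{S:approx}
In this section, we prove the main theorem, extend it to continuous functions, and bound the size of the resulting networks.

\subsection{LMM networks with a fixed linear layer approximate Lipschitz functions}
For $K>0$, we use the linear layer
\[
\lambda_K(\vx)=\bigl(f_1(\vx),\dots,f_{2d}(\vx)\bigr)=(Kx_1,-Kx_1,\dots,Kx_d,-Kx_d),
\]
for which $\min_j f_j(\vx)=-K\Vert\vx\Vert_\infty$. For $\eps>0$, write $\rd{t}=\eps\lfloor t/\eps\rfloor$, so that $t-\eps<\rd{t}\le t$.

\begin{theorem}\label{T:main}
Let $X\subseteq\R^d$ be nonempty and bounded, and let $f:X\to\R$ have Lipschitz constant $K>0$ for the maximum norm. For every $\eps>0$, the function
\begin{equation}\label{E:h}
h_\eps(\vx)=\max_{\vy\in X}\ \min_{j}\ \bigl(\rd{f(\vy)-f_j(\vy)}+f_j(\vx)\bigr)
\end{equation}
is an LMM network with linear layer $\lambda_K$, and $f-\eps<h_\eps\le f$ on $X$. In particular, the sequence $(h_{1/N})_{N\ge1}$ lies in $S_{\lambda_K}$ and converges to $f$ uniformly on $X$.
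\end{theorem}

\begin{proof}
The functions $f-f_j$ are bounded on $X$, so the row $(\rd{f(\vy)-f_j(\vy)})_j\in\eps\Z^{2d}$ takes only finitely many values. Hence $h_\eps$ has the form \eqref{E:LMM}, with all $b_i=0$.

Let $\vx\in X$. The term $\vy=\vx$ of the maximum exceeds $f(\vx)-\eps$, since $\rd{t}>t-\eps$. Since $\rd{t}\le t$, the term indexed by any $\vy$ is at most
\[
f(\vy)+\min_j f_j(\vx-\vy)=f(\vy)-K\Vert\vx-\vy\Vert_\infty\le f(\vx).\qedhere
\]
\end{proof}

All norms on $\R^d$ are equivalent, so the theorem applies to every Lipschitz function on $X$. No regularity of $X$ is needed, whereas the grid argument of \cite{LF} needs each point of $X$ to be near a grid point that also lies in $X$.

\begin{remark}\label{R:compare}
When written for networks, the net argument of \cite[Proposition~4.4]{AGH} has four steps:
\begin{enumerate}[(a)]
\item a pyramid is a min-plus node;
\item each pyramid lies below $f$;
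\item $X$ contains a finite $\delta$-net;
\item given $\vx$, one picks a net point $\vy$ near $\vx$, bounds the drop of the pyramid from $\vy$ to $\vx$, bounds $f(\vx)-f(\vy)$ by a second application of the Lipschitz inequality, and adds the two errors.
\end{enumerate}
That argument is already short, and we keep (a) and (b), which form the last line of our proof. The saving is in the passage to a finite network. Step (c) is replaced by the finiteness of a bounded set of integer vectors, and step (d) by the substitution $\vy=\vx$. These two replacements use only that $f$ and the $f_j$ are bounded on $X$. In particular, $h_\eps$ is a finite network with $h_\eps>f-\eps$ on $X$ for \emph{every} bounded $f$, continuous or not.
\end{remark}

\begin{example}
Let $X=[0,1]$, $f(x)=x^2/2$, $K=1$ and $\eps=1/2$. As $y$ runs through $X$, the row $(\rd{y^2/2-y},\rd{y^2/2+y})$ takes the five values
\[
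(0,0),\quad(-\tfrac12,0),\quad(-\tfrac12,\tfrac12),\quad(-\tfrac12,1),\quad(-\tfrac12,\tfrac32).
\]
On $X$ we get $h_\eps(x)=\max(-x,\,x-\frac12)$, and $0\le f-h_\eps\le\frac{9}{32}$.
\end{example}

\subsection{The same networks approximate continuous functions}
Apart from ensuring that $f$ is bounded, the Lipschitz condition was used only in the final inequality of the proof. Allowing a slack of $\eps$ there gives \cite[Corollary~4.3]{LF}.

\begin{corollary}\label{C:continuous}
Let $f$ be continuous on a nonempty compact set $X\subseteq\R^d$, and let $\eps>0$. For all sufficiently large $K$, the LMM network \eqref{E:h} satisfies $|h_\eps-f|\le\eps$ on $X$.
\end{corollary}

\begin{proof}
By uniform continuity, there is $\delta>0$ such that $|f(\vy)-f(\vx)|\le\eps$ whenever $\vx,\vy\in X$ and $\Vert\vx-\vy\Vert_\infty\le\delta$. If $K\delta\ge2\max_X|f|$, then $f(\vy)-K\Vert\vx-\vy\Vert_\infty\le f(\vx)+\eps$ holds both for these pairs and for all other pairs in $X$. The proof of Theorem~\ref{T:main} now gives $f-\eps<h_\eps\le f+\eps$.
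\end{proof}

\begin{remark}
The other architectures of \cite{LF} can also compute $h_\eps$, so they too are universal approximators. A network of the general form is a sequence of linear--min-plus--max-plus blocks, and one block suffices. A Type~III network is a Type~II network followed by a linear layer, which we take to be the identity. A Type~I network alternates linear and max-plus layers. If $A$ is the min-plus matrix of $h_\eps$, we use in turn the linear layer $-\lambda_K$, the max-plus matrix $-A$, the linear layer $-I$, and a max-plus row of zeros.
\end{remark}

\subsection{Counting linear functions and min-plus nodes}
Luo and Fan point out that $d+1$ linear functions can replace the $2d$ above. Our proof covers this, because it works for any linear layer with $\min_j f_j(\vv)\le-K\Vert\vv\Vert_\infty$ for all $\vv$. Take
\[
f_i(\vv)=dKv_i\quad(1\le i\le d),\qquad f_{d+1}(\vv)=-dK(v_1+\cdots+v_d).
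\]
The $d+1$ numbers $v_1,\dots,v_d,-\sum_i v_i$ have sum zero. If the least of them is $-\mu$, then all lie in $[-\mu,d\mu]$. Hence $\Vert\vv\Vert_\infty\le d\mu$ and $\min_j f_j(\vv)=-dK\mu\le-K\Vert\vv\Vert_\infty$, as required.

We return to $\lambda_K$. Although each row in \eqref{E:h} has $2d$ entries, the number of distinct rows is only $O(\eps^{-d})$.

\begin{proposition}
In Theorem~\ref{T:main}, suppose that $X$ lies in an axis-parallel cube of side $R$. Then $h_\eps$ is computed with at most $3(\lceil 2KR/\eps\rceil+2)^d$ min-plus nodes.
\end{proposition}

\begin{proof}
For $\vy\in X$, put $t=f(\vy)/\eps$ and $u_i=Ky_i/\eps$. The entries of the row of $\vy$ are $\eps p_i$ and $\eps q_i$, where $p_i=\lfloor t-u_i\rfloor$ and $q_i=\lfloor t+u_i\rfloor$. Let $k_i=q_i-p_i$ and $s=\lfloor 2t\rfloor$. The sum $p_i+q_i$ lies in $\{s-1,s\}$ and has the parity of $k_i$. Therefore $(k_1,\dots,k_d,s)$ determines the row.

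Since $|k_i-2u_i|<1$, each $k_i$ ranges within an open interval of length $2KR/\eps+2$, and so takes at most $\lceil 2KR/\eps\rceil+2$ values. If $\vy$ and $\vy'$ give the same $k_1,\dots,k_d$, then $\Vert\vu-\vu'\Vert_\infty<1$. The Lipschitz condition gives $|t-t'|<1$, so $|s-s'|\le2$. Thus at most three values of $s$ occur for each $(k_1,\dots,k_d)$.
\end{proof}

\begin{remark}
On a cube, the error bound $2K\delta$ of \cite{LF} for a grid of spacing $\delta$ leads to about $(2KR/\eps)^d$ nodes. Our bound is asymptotically three times this number; a well-chosen net gives a smaller constant than either. Unlike the grid construction, $h_\eps$ need not interpolate $f$. If interpolation on a finite set $M\subseteq X$ is wanted, one appends the unrounded rows $(f(\vy)-f_j(\vy))_j$ for $\vy\in M$. Each new node is at most $f$ on $X$ and equals $f$ at its point $\vy$, so the error bound is preserved.
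\end{remark}

\end{document}
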